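\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dx}{\Delta x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}

\title{Some semi-Lagrangian schemes of arbitrary order across regular kinks and
switching surfaces of Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Arbitrary order across kinks and switching surfaces}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We introduce a non monotone scheme for possibly degenerate Bellman equations with
Lipschitz data. It consists of a logarithmic number of runs of the monotone
semi-Lagrangian scheme, with running costs corrected by a local nonlinear fit of the
previous run. The scheme always converges to the viscosity solution. Suppose moreover
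that this solution is smooth, up to the initial date, on each side of separated regular
hypersurfaces, and that across each of them it has either a concave kink or a jump in a
derivative of order at least three, of size bounded below. Then, for suitable
parameters, the scheme converges with any prescribed order in the maximum norm over the
whole domain, singular surfaces included. These surfaces are not given to the scheme,
which also locates them with any prescribed order.
\end{abstract}

\section{Introduction}
We study the numerical solution of the dynamic programming equation
\begin{equation}
\label{hjb}
\begin{aligned}
\frac{\partial v}{\partial t}-\inf_{a\in A}\Big(\frac12 tr(\sigma_a\sigma_a^TD^2v)
+b_a\cdot Dv+c_av+f_a\Big)&=0 &&\mbox{in } Q,\\
v(0,\cdot)&=g &&\mbox{in } \R^d,
\end{aligned}
\end{equation}
where $Q=(0,1]\times\R^d$. The coefficients depend on $(t,x)$, and the $d\times q$ matrix
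$\sigma_a$ may be degenerate. After a reversal of time, $v$ is the least expected cost of
the controlled diffusion $dX_s=b_{a_s}ds+\sigma_{a_s}dW_s$, with running cost $f_a$,
discount rate $-c_a$ and final cost $g$.

The value function is often not smooth, even when the data are. Where two optimal
strategies compete it may have a kink. Where the optimal control of a diffusion switches
or saturates, a derivative of order three or four typically jumps. The position of these
surfaces is part of the unknown. The available convergence results are of three kinds.
\begin{itemize}
\item Monotone schemes converge to the viscosity solution by the theorem of Barles and
Souganidis \cite{BS}. The semi-Lagrangian scheme with linear interpolation \cite{CF,DJ}
is monotone for every $\sigma_a$, but it is only of first order, however smooth $v$ is.
\item A monotone scheme can be perturbed by a high order one. Warin \cite{Warin}
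truncates high order interpolators and proves convergence, with the error bound of
\cite{DJ} for linear interpolation. A better rate is left there as a hope. It is observed
for smooth solutions, while in a test with a kink the observed order falls to between one
and two. For filtered schemes \cite{BPR} the consistency is of high order, but the proved
rate is that of the monotone scheme. The recent criterion of Basti and Camilli \cite{BC}
gives the convergence of other non monotone schemes, without a rate.
\item Higher rates have been proved for special equations: linear equations with smooth
data \cite{GK}, uniformly parabolic equations with Cordes coefficients and a solution that
is regular on each element \cite{SS}, and a class of first order equations, in regions
where the solution is smooth \cite{SD}.
\end{itemize}
To our knowledge, no scheme for \eqref{hjb} has been proved to keep an arbitrarily high
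order across an unknown singular surface. There are two obstacles. A polynomial of fixed
degree cannot follow a jump of the $m$-th derivative inside a mesh of size $\dx$ with an
error smaller than a multiple of $\dx^m$. Besides, an optimal diffusion crosses a switching
surface, so that an error made there is carried to the points where $v$ is smooth.

We show that both obstacles can be overcome. Let $h$ be the time step and the grid step.
For each degree $N\ge4$ we build a scheme made of $O(\log(1/h))$ runs of the monotone
scheme. It converges to the viscosity solution under the usual assumptions on the data.
If the singularities of $v$ are concave kinks, or jumps of derivatives of order at least
three, along separated regular hypersurfaces (Assumption \ref{pw}), and if two fixed
parameters are large enough, its output $\tilde v$ satisfies
\[
\sup_Q|\tilde v-v|\le C\,h^{(N+1)/4}
\]
(Theorem \ref{main}). The surfaces are located with high order as well. No ellipticity is
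required, and the coefficients need only be Lipschitz in space.

The high order approximation is never transported by the scheme. It is computed on meshes
of size about $h^{1/4}$ and only serves to modify the running cost of each control. On each
mesh it is a polynomial plus a truncated power of another polynomial. The defect left by
this correction is not small near a switching surface. However, it is proportional to the
normal component of the diffusion, and a discrete form of Tanaka's formula shows that its
total effect is small. Near a concave kink, the equation itself confines the error to a thin
layer.

Several ingredients are classical. The iteration is a defect correction \cite{Stetter}.
For linear equations it is close to the sequential control variates of Gobet and Maire
\cite{GM}. Locating a singularity inside a mesh is Harten's subcell resolution
\cite{Harten,ACDD}, and best fits in nonlinear families are analyzed through inverse
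inequalities in \cite{CDMS}. Wang, Serkh and Christara \cite{WSC} combine deferred
correction with an estimate of the free boundary for one dimensional obstacle problems.
Weights based on the distance to a shock are used in \cite{TT}.

The paper is organized as follows. Section \ref{notation} describes the solutions that we
consider. Section \ref{general} estimates the error of the monotone scheme with a general
correction. Section \ref{approx} builds the corrections and proves the main theorem.
Section \ref{cost} discusses the cost, gives examples and lists the cases left open.

\section{Notation and regularity results}
\label{notation}
We write $z=(t,x)$ and $s_+=\max(s,0)$. The gradient in $x$ is $D$, the gradient in
$(t,x)$ is $\nabla$, and
\[
L_a\phi=\frac12 tr(\sigma_a\sigma_a^TD^2\phi)+b_a\cdot D\phi-\frac{\partial\phi}{\partial t}.
\]
The supremum of $|\phi|$ over its domain is $|\phi|_0$, and
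\[
|\phi|_1=|\phi|_0+\sup_{(t,x)\ne(s,y)}\frac{|\phi(t,x)-\phi(s,y)|}{|x-y|+|t-s|^{1/2}} .
\]
Throughout the paper the data satisfy
\begin{equation}
\label{coeff}
|g|_1+|\sigma_a|_1+|b_a|_1+|c_a|_1+|f_a|_1\le\hat K\qquad\mbox{for all } a\in A .
\end{equation}
Then \eqref{hjb} has a unique bounded viscosity solution $v$, with $|v|_1<\infty$, and the
comparison principle holds \cite[Proposition 2.1]{DJ}.

An integer $N\ge4$ is fixed. We denote by $C_b^{N+1}$ the functions on $\overline Q$ whose
derivatives in $(t,x)$ up to order $N+1$ are continuous and bounded.

\begin{assumption}
\label{pw}
There are a finite, possibly empty set $\I$ and a number $\alpha>0$ such that
\begin{equation}
\label{form}
v=\phi+\sum_{l\in\I}\varsigma_l\,(\omega_l)_+^{m_l},
\end{equation}
where
\begin{itemize}
\item $\phi,\omega_l\in C_b^{N+1}$, $\varsigma_l=\pm1$ and $m_l\in\{1,3,4,\dots,N\}$;
\item $\varsigma_l=-1$ when $m_l=1$;
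\item the sets $\{|\omega_l|\le\alpha\}$ are pairwise disjoint, and $|D\omega_l|\ge\alpha$
on $\{|\omega_l|\le\alpha\}$.
\end{itemize}
\end{assumption}
We set $\Gamma_l=\{\omega_l=0\}$ and $\I_m=\{l:m_l=m\}$. The surfaces $\Gamma_l$ with
$l\in\I_1$ are the kinks.

\begin{remark}
Formula \eqref{form} is the usual local form of a piecewise smooth function. Suppose that
$v$ is $C^\infty$ up to the boundary on both sides of a regular surface $\{\rho=0\}$, and
that its first discontinuous derivative has order $m$ and a jump that does not vanish. The
two branches then differ by $\psi\rho^m$ with $\psi\ne0$, and one takes
$\omega=|\psi|^{1/m}\rho$.
\end{remark}

Under Assumption \ref{pw}, for $z\in\overline Q$, let $v^z$ be the function obtained from
\eqref{form} by replacing $(\omega_l)_+$ with $\one_{\omega_l(z)>0}\,\omega_l$ for each kink.
It has bounded and Lipschitz second derivatives. Put
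\[
\gamma_a(z)=(L_av^z+c_av+f_a)(z).
\]
Away from the kinks $v$ is a classical solution. By continuity from the side $\omega_l<0$
we therefore have
\begin{equation}
\label{gap}
\inf_{a\in A}\gamma_a(z)=0\qquad\mbox{for every } z\in\overline Q .
\end{equation}
The next result says that no diffusion crosses a kink, and that a control which drifts
towards it pays for doing so. We set $sg(s)=1$ if $s>0$ and $sg(s)=-1$ otherwise.

\begin{proposition}
\label{kink}
Under Assumption \ref{pw} there is $C$ such that, for $l\in\I_1$ and $a\in A$,
\begin{equation}
\label{kinkeq}
|\sigma_a^TD\omega_l|\le C|\omega_l|,\qquad
-sg(\omega_l)\,L_a\omega_l\le\gamma_a+C|\omega_l|\qquad\mbox{on }\overline Q .
\end{equation}
\end{proposition}
\begin{proof}
We drop the index $l$. Since $\gamma_a\ge0$, both bounds are clear where $|\omega|>\alpha$.
On $\{|\omega|\le\alpha\}$ the function $\varphi=v+\omega_+$ has bounded derivatives up to
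order $N+1$.

Let $z_0\in\Gamma$ have its date in $(0,1)$. For every $\mu>0$ the function
$\varphi-\omega/2-\mu\omega^2$ touches $v$ from above at $z_0$. The subsolution inequality
gives $\mu|\sigma_a^TD\omega|^2(z_0)\le C$ for all $a$. Hence $\sigma_a^TD\omega=0$ at $z_0$,
and on all of $\Gamma$ by continuity. Next set
\[
\gamma_a^-=L_a\varphi+c_a\varphi+f_a,\qquad \gamma_a^+=\gamma_a^--L_a\omega-c_a\omega .
\]
These functions equal $\gamma_a$ where $\omega\le0$ and where $\omega>0$ respectively, so both
are nonnegative on $\Gamma$.

The gradient flow of $\omega(t,\cdot)$ joins a point $z$ with $|\omega(z)|\le\alpha$ to
$\Gamma$, inside $\{|\omega|\le\alpha\}$, by a path of length at most $|\omega(z)|/\alpha$.
Along this path $\sigma_a^TD\omega$ and $\gamma_a^\pm$ are Lipschitz, uniformly in $a$. This
gives the first bound, and also $\gamma_a^\pm\ge-C|\omega|$. The second bound follows from
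$L_a\omega=\gamma_a^--\gamma_a^+-c_a\omega$. \qed
\end{proof}

We use two scales. For integers $n$ and $J$ let
\begin{equation}
\label{scales}
\dx=\frac1n,\qquad h=\frac{\dx^4}{J^2},\qquad\mbox{so that}\quad \sqrt h=\frac{\dx^2}{J}.
\end{equation}
The integer $J$ is fixed and $n$ tends to infinity. The \emph{nodes} are the points of
$h\Z^{d+1}\cap\overline Q$. The \emph{meshes} are the cubes
$M=(t_M,t_M+\dx]\times(x_M+[0,\dx)^d)$, with $z_M=(t_M,x_M)\in\dx\,\Z^{d+1}$, that partition
$Q$. For $k=2,3,4$ we set
\[
M_k=[t_M,t_M+\dx]\times(x_M+[-k\dx,k\dx]^d).
\]
For functions whose third derivatives are Lipschitz on $M_2$ we use the scaled norm
\[
\|e\|_M=\sum_{k=0}^4\dx^k\,\|\nabla^ke\|_{L^\infty(M_2)} .
\]
It satisfies $\|e_1e_2\|_M\le C\|e_1\|_M\|e_2\|_M$.

The letters $C$ and $\beta$ denote large and small positive constants whose values may vary.
They may depend on $d,q,N,\hat K$, on the functions in \eqref{form}, and on the parameter $R$
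of Section \ref{power}. They do not depend on $n$, on $J$, or on the mesh, node, control or
iteration considered. All statements are meant for $n$ large enough, with a threshold that
may depend on $J$.

\section{General discretization}
\label{general}
Let $z=(t,x)$ be a node with $t>0$, let $a\in A$, and let $\sigma^i$ be the $i$-th column of
$\sigma_a(z)$. Choose one of the $2q$ points
\[
x+hb_a(z)\pm\sqrt{qh}\,\sigma^i,\qquad i=1,\dots,q,
\]
with equal probabilities. Then choose a vertex $y$ of the cube of $h\Z^d$ that contains this
point, with the weights of multilinear interpolation. This defines a random node $Z=(t-h,y)$.
We set
\[
L_a^he(z)=\frac1h\,\E[e(Z)-e(z)],\qquad T_a=L_a^h-L_a .
\]
A \emph{correction} is a bounded family of numbers $\tau_a(z)$. The scheme with correction
$\tau$ is $u(0,\cdot)=g$ and, at the other nodes,
\begin{equation}
\label{scheme}
\inf_{a\in A}\big(L_a^hu+c_au+f_a-\tau_a\big)(z)=0 .
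\end{equation}
It is explicit, since for $h\hat K\le1/2$ it is equivalent to
\[
u(z)=\inf_{a\in A}\frac{\E\,u(Z)+h\,(f_a(z)-\tau_a(z))}{1-hc_a(z)} .
\]
Induction on the date gives a comparison principle: if $U(0,\cdot)\ge g$ and the left side of
\eqref{scheme} is nonpositive for $U$, then $U\ge u$, and the same holds with all
inequalities reversed. If $u$ and $u'$ correspond to $\tau$ and $\tau'$, comparing $u$ with
$u'\pm e^{(2\hat K+2)t}\sup_a|\tau_a-\tau'_a|_0$ yields
\begin{equation}
\label{stab}
|u-u'|_0\le C\sup_a|\tau_a-\tau'_a|_0 .
\end{equation}
We write $u^0$ for the solution with $\tau=0$. This is the scheme of \cite{CF,DJ}, with the
coefficients and the zero order term taken at the new date. It is monotone, stable and
consistent, so $u^0$ converges locally uniformly to $v$ \cite{BS}.

We need the consistency error for functions of limited regularity. The node $Z$ lies in the
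convex set $S(z)=[t-h,t]\times\{y:|y-x|\le C\sqrt h\}$, and $S(z)\subset M_2$ when $z\in M$.
From now on, primes on a function $e$ of $(t,x)$ denote derivatives of
$s\mapsto e(t,x+s\sigma^i)$ on the segment $|s|\le\sqrt{qh}$. Suprema and oscillations of
such derivatives are taken over this segment, and then maximized over $i$.

\begin{proposition}
\label{consist}
Let $\|\cdot\|$ be the norm of $L^\infty(S(z))$. For $e$ of class $C^2$, $C^{2,1}$ and
$C^{3,1}$ on $S(z)$ respectively,
\begin{align}
|T_ae(z)|&\le C\big(\sqrt h\,\|\nabla^2e\|+\sup|e''|\big),\label{T2}\\
|T_ae(z)|&\le C\big(h\|\nabla^2e\|+h\|\nabla^3e\|+\sqrt h\,\mathrm{osc}\,e'''\big),\label{T3}\\
|T_ae(z)|&\le Ch\big(\|\nabla^2e\|+\|\nabla^3e\|+\|\nabla^4e\|\big).\label{T4}
\end{align}
In particular, if $z\in M$,
\begin{equation}
\label{TM}
|T_ae(z)|\le CJ^{-2}\|e\|_M .
\end{equation}
\end{proposition}
\begin{proof}
Let $y_i=(0,\sqrt{qh}\,\sigma^i)$. Then $Z=z\pm y_i+\zeta$, where $|\zeta|\le Ch$ and the mean
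of $\zeta$, given $i$ and the sign, is $h(-1,b_a(z))$. Expanding in $\zeta$ we get
\begin{align*}
T_ae(z)={}&\frac1{2qh}\sum_i\big[e(z+y_i)+e(z-y_i)-2e(z)-qh\,e''(0)\big]\\
&+\frac1{2q}\sum_i(-1,b_a(z))\cdot\big[\nabla e(z+y_i)+\nabla e(z-y_i)-2\nabla e(z)\big]\\
&+O(h\|\nabla^2e\|).
\end{align*}
The first bracket equals $\int_0^{\sqrt{qh}}(\sqrt{qh}-s)\,(e''(s)+e''(-s)-2e''(0))\,ds$. It is
bounded both by $Ch\sup|e''|$ and by $Ch^{3/2}\,\mathrm{osc}\,e'''$. The second bracket is
bounded both by $C\sqrt h\|\nabla^2e\|$ and by $Ch\|\nabla^3e\|$. This proves \eqref{T2} and
\eqref{T3}. Then \eqref{T4} follows from \eqref{T3}, and \eqref{TM} from \eqref{T4} and
\eqref{scales}. \qed
\end{proof}

The ideal correction is $T_av^z(z)$. We now say in what sense it has to be approximated. Set
\[
\kappa_l=|\sigma_a^TD\omega_l|(z),\qquad
\lambda_l=\sqrt h\ \mbox{ for } l\in\I_3,\qquad \lambda_l=\dx\ \mbox{ for } l\in\I_4 .
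\]

\begin{assumption}
\label{accurate}
There are $\eta\ge0$ and $K\ge1$ such that, for every node $z\in Q$ and every $a\in A$,
\[
|T_av^z(z)-\tau_a(z)|\le\eta\,H_a(z)+Kh\sum_{l\in\I_1}\one_{|\omega_l(z)|\le\sqrt h},
\]
where
\[
H_a(z)=1+\sum_{l\in\I_3\cup\I_4}\frac{\kappa_l^2}{\lambda_l}\,\one_{|\omega_l(z)|\le K\lambda_l}.
\]
\end{assumption}

The weight $H_a$ may be as large as $h^{-1/2}$. The following theorem shows that it costs
nothing.

\begin{theorem}
\label{error}
Under Assumptions \ref{pw} and \ref{accurate}, the solution of \eqref{scheme} satisfies at
every node
\begin{equation}
\label{erroreq}
|u-v|\le C\eta+C\sum_{l\in\I_1}\sqrt h\,\Big(1+\frac{|\omega_l|}{\sqrt h}\Big)^{-2N},
\end{equation}
where $C$ depends on $K$ but not on $\eta$.
\end{theorem}
\begin{proof}
We build barriers with a constant $\Lambda\ge2\hat K+2$ that is chosen in the second step. Fix
a node $z=(t,x)\in Q$ and a control $a$, and put
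\begin{equation}
\label{incr}
X_l=\omega_l(Z)-\omega_l(z)=\pm\sqrt{qh}\,\sigma^i\cdot D\omega_l(z)+O(h).
\end{equation}
By \eqref{T4}, $h^{-1}\E X_l=L_a\omega_l(z)+O(h)$.

\emph{Step 1: surfaces of order three and four.} Let $l\in\I_3\cup\I_4$ and
$B_l(s)=(\lambda_l^2+s^2)^{1/2}$. This function is convex, with slope at most one. We have
$|X_l|\le C\sqrt h\le C\lambda_l$. So if $|\omega_l(z)|\le K\lambda_l$, the second derivative of
$B_l$ is at least $\beta/\lambda_l$ between $\omega_l(z)$ and $\omega_l(Z)$. By \eqref{incr},
$\E X_l^2\ge h\kappa_l^2/2-Ch^2$. Taylor's formula gives, for some $\beta_0>0$,
\[
L_a^h[B_l(\omega_l)](z)\ge\beta_0\frac{\kappa_l^2}{\lambda_l}\,
\one_{|\omega_l(z)|\le K\lambda_l}-C .
\]
Also $L_a^he^{\Lambda t}\le-\frac\Lambda2e^{\Lambda t}$. Hence, for a large constant $C_1$, the
function
\[
\Theta=C_1e^{\Lambda t}-\beta_0^{-1}\sum_{l\in\I_3\cup\I_4}B_l(\omega_l)
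\]
satisfies
\begin{equation}
\label{Theta}
0\le\Theta\le C_1e^\Lambda,\qquad L_a^h\Theta+c_a\Theta\le-H_a .
\end{equation}

\emph{Step 2: kinks.} Let $l\in\I_1$. Put $\rho(t)=\sqrt h\,e^{\Lambda t}$ and
\[
\psi_t(s)=\frac{\rho(t)}{4N}\Big(1+\frac s{\rho(t)}\Big)^{-2N}\quad(s\ge0),\qquad
\Psi_l(t,x)=\psi_t(|\omega_l(t,x)|).
\]
At the fixed node $z$ write
\[
s=\omega_l(z),\qquad\rho=\rho(t-h),\qquad\psi=\psi_{t-h}(|s|),\qquad
\mu_l=\frac{2N\psi}{\rho+|s|}\in\Big(0,\frac12\Big].
\]
Thus $-\mu_l$ is the slope of $\psi_{t-h}$ at $|s|$. Let
$\chi_l=(\omega_l)_+-\one_{s>0}\,\omega_l$, so that $v=v^z-\sum_{l\in\I_1}\chi_l$. We claim that,
for both signs,
\begin{equation}
\label{Psi}
L_a^h(\Psi_l\mp\chi_l)(z)+c_a\Psi_l(z)+Kh\one_{|s|\le\sqrt h}\le\mu_l\gamma_a(z).
\end{equation}
With $F(y)=\psi_{t-h}(|y|)\mp(y_+-\one_{s>0}\,y)$, the first term of \eqref{Psi} is
\[
\frac1h\E[F(s+X_l)-F(s)]+\frac1h\big[\psi-\psi_t(|s|)\big].
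\]
Since $\psi_t\ge e^{\Lambda h}\psi_{t-h}$, the second part is at most $-\Lambda\psi$.

The slope of $\psi_{t-h}$ at $0$ is $-1/2$. Therefore the derivative of $F$ jumps at $0$ by $-2$
or by $0$, and in both cases the jump is nonpositive. The slope of $F$ at $s$ is $-sg(s)\mu_l$,
where the left slope is taken if $s=0$. By \eqref{incr} and the first bound in \eqref{kinkeq},
\[
|X_l|\le C\sqrt h\,(|s|+\sqrt h)\le C\sqrt h\,(|s|+\rho).
\]
So between $s$ and $s+X_l$, and away from $0$, the second derivative of $F$ is at most
$C\psi/(\rho+|s|)^2$. It follows that
\[
F(s+X_l)-F(s)\le-sg(s)\,\mu_lX_l+Ch\psi .
\]
By the second bound in \eqref{kinkeq},
\[
\frac1h\E[F(s+X_l)-F(s)]\le\mu_l(\gamma_a+C|s|+Ch)+C\psi\le\mu_l\gamma_a+C\psi .
\]
Finally $c_a\Psi_l(z)\le\hat Ke^{(2N+1)\Lambda h}\psi\le2\hat K\psi$ for small $h$, and
$Kh\le C\psi$ when $|s|\le\sqrt h$. None of the constants of this step depends on $\Lambda$. So
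\eqref{Psi} holds once $\Lambda$ is large.

\emph{Step 3: comparison.} Let $U_\pm=v\pm(\eta\Theta+\sum_{l\in\I_1}\Psi_l)$. We have
\[
(L_a^hv+c_av+f_a-\tau_a)(z)=\gamma_a(z)+T_av^z(z)-\tau_a(z)-\sum_{l\in\I_1}L_a^h\chi_l(z).
\]
Together with Assumption \ref{accurate}, \eqref{Theta} and \eqref{Psi}, this gives
\[
\pm\big(L_a^hU_\pm+c_aU_\pm+f_a-\tau_a\big)(z)\le\Big(\pm1+\sum_{l\in\I_1}\mu_l\Big)\gamma_a(z).
\]
At most one index has $|\omega_l(z)|\le\alpha$, and the other $\mu_l$ tend to zero uniformly with
$h$. Hence $\sum_l\mu_l\le1$. By \eqref{gap}, the left side of \eqref{scheme} is then
nonpositive for $U_+$ and nonnegative for $U_-$. Since $U_-\le g\le U_+$ at $t=0$, we obtain
$U_-\le u\le U_+$, which is \eqref{erroreq}. \qed
\end{proof}

\begin{proposition}
\label{start}
Under Assumption \ref{pw}, the correction $\tau=0$ satisfies Assumption \ref{accurate} with
$\eta=Ch$ and $K=C$.
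\end{proposition}
\begin{proof}
By \eqref{T4} each term of $v^z$ contributes $O(h)$ to $T_av^z(z)$, except a term
$e=(\omega_l)_+^3$ for which $\omega_l$ vanishes in $S(z)$. In that case
$|\omega_l|\le C\sqrt h$ and $|\nabla^2e|\le C\sqrt h$ on $S(z)$. Moreover
$|\omega_l'|\le\kappa_l+C\sqrt h$, so that
\[
|e''|=|6(\omega_l)_+\omega_l'^2+3(\omega_l)_+^2\omega_l''|\le C(\sqrt h\,\kappa_l^2+h).
\]
Then \eqref{T2} gives $|T_ae(z)|\le Ch(1+\kappa_l^2/\sqrt h)$. \qed
\end{proof}

\section{Some approximating operators}
\label{approx}
We start from $u^0$ and iterate. Given $u^j$, we compute an approximation $w_M^j$ of $u^j$ on
each mesh. Then $u^{j+1}$ is the solution of \eqref{scheme} with
\begin{equation}
\label{iter}
\tau_a(z)=T_a(w_M^j)^z(z),\qquad z\in M .
\end{equation}
Here $w^z$ is the branch of $w$ that is active at $z$. It equals $w$ when $w$ has no kink. We
first take $w_M^j$ to be a Lagrange interpolant, which shows the mechanism and suffices for
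smooth solutions. We then introduce the approximation that handles singular surfaces.

\subsection{Lagrange interpolators}
Suppose that $N$ divides $J$. Let $\Pi_M$ be the tensor product Lagrange interpolator of degree
$N$ in each of the $d+1$ variables, at equidistant points of $\overline M$. These points are
nodes. Take $w_M^j=\Pi_Mu^j$.

\begin{proposition}
If $J$ is large enough, then $|u^j-v|_0\le2|u^0-v|_0+C\dx^{1/2}$ for all $j$. If moreover
$v\in C_b^{N+1}$, then $|u^j-v|_0\le C(2^{-j}h+\dx^{N+1})$.
\end{proposition}
\begin{proof}
Let $\eps_j=|u^j-v|_0$. By scaling, $\|\Pi_Me\|_M\le C\sup_{\overline M}|e|$. The operator
$T_a\Pi_M$ vanishes on constants, and the oscillation of $v$ on $\overline M$ is at most
$C\dx^{1/2}$. So \eqref{TM} and \eqref{stab} give
\[
\eps_{j+1}\le\eps_0+CJ^{-2}(\eps_j+\dx^{1/2}).
\]
If $v\in C_b^{N+1}$, then $v$ solves \eqref{scheme} with the correction $T_av$, and
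$\|v-\Pi_Mv\|_M\le C\dx^{N+1}$. Hence $\eps_0\le Ch$ and
$\eps_{j+1}\le CJ^{-2}(\eps_j+\dx^{N+1})$. It remains to take $CJ^{-2}\le1/2$. \qed
\end{proof}

\subsection{Truncated powers with a free surface}
\label{power}
Fix $R\ge1$. A \emph{model} on $M$ is an expression
\[
w=p+\varsigma\,r_+^m,\qquad\varsigma=\pm1,\qquad m\in\{1,3,4,\dots,N\},
\]
where $p$ and $r$ are polynomials in $z-z_M$ of degree at most $N$, with coefficients in
$[-R,R]$, and $|\partial_{x_i}r(z_M)|\ge1/R$ for some $i$. We set
$w^z=p+\varsigma\one_{r(z)>0}\,r$ if $m=1$, and $w^z=w$ otherwise.

The \emph{sample points} are the points of $Y_M=M_4\cap(\dx/J)\Z^{d+1}$. They are nodes, and
their number does not depend on $n$. The misfit of a model to a function $u$ on the nodes is
\begin{equation}
\label{misfit}
\max_{y\in Y_M}\ \min\Big\{|w(y)-u(y)|,\ \big(|r(y)|-\dx^{3/2}\big)_+\Big\}.
\end{equation}
Thus a model may disregard the points that are very close to its own surface. A \emph{fit} of
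$u$ on $M$ is any model whose misfit exceeds the least possible one by at most $\dx^{N+1}$. We
take $w_M^j$ to be a fit of $u^j$. This completes the definition of the scheme, which uses no
information on the surfaces $\Gamma_l$ or their orders beyond the choice of $N$, $R$ and $J$.

\begin{theorem}
\label{main}
Let the data satisfy \eqref{coeff}.
\begin{enumerate}
\item[(i)] For any $R$ and $J$, we have $|u^j-u^0|_0\le C\sqrt h$ for all $j$. So the iterates
converge locally uniformly to the viscosity solution as $n\to\infty$, uniformly in $j$.
\item[(ii)] Let Assumption \ref{pw} hold. For every large enough $R$ there are $J_0$ and $C$
with the following property. If $J\ge J_0$, $n$ is large enough and $j\ge N\log_2n$, then the
function $\tilde v$ equal to $w_M^j$ on each mesh $M$ satisfies
\begin{equation}
\label{rate}
\sup_Q|\tilde v-v|\le C\dx^{N+1}=C\,(J^2h)^{(N+1)/4}.
\end{equation}
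Moreover, if $\Gamma_l$ meets $M$, then $w_M^j=p+\varsigma r_+^m$ has $m=m_l$, and for one choice
of the sign
\begin{equation}
\label{surface}
\sup_{M_2}|\omega_l\mp r|\le C\dx^{N+2-m_l}.
\end{equation}
\end{enumerate}
\end{theorem}

We prove that the sample values determine a model in a Lipschitz way, deduce that a fit
recovers the structure of $v$, and then check Assumption \ref{accurate}. We use two elementary
facts on polynomials, (P1) and (P2), which are proved in the Appendix. Until the proof of the
theorem, $R$ and then $J$ are taken large enough.

The identity $s_+^m=s^m-(-1)^m(-s)_+^m$ allows us to write a model with $-r$ in place of $r$. We
call this \emph{reversing} the model. It leaves $w$ unchanged, and also $w^z$ when $r(z)\ne0$.
The new polynomial $p$ has degree at most $N^2$.

\begin{proposition}
\label{rigid}
There is $\beta_1>0$ with the following property. Let $w=p+\varsigma r_+^m$ and
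$\bar w=\bar p+\bar\varsigma\bar r_+^{\bar m}$ be models such that $|w-\bar w|\le\eps$ at all
sample points where $|r|$ and $|\bar r|$ both exceed $2\dx^{3/2}$. Suppose that $r$ vanishes in
$M_3$ and that $\eps\le\beta_1\dx^m$. Then $\bar m=m$ and $\bar r$ vanishes in $M_4$. After
reversing one of the models if necessary, and either one will do, we have $\varsigma=\bar\varsigma$
and
\[
\|p-\bar p\|_M\le C\eps,\qquad\|r-\bar r\|_M\le C\eps\,\dx^{1-m}.
\]
\end{proposition}
\begin{proof}
By (P2b) and then (P2a), there are cubes $V_\pm\subset M_4$ of side $\beta\dx$ on which
$\pm r\ge\beta\dx$ and $|\bar r|\ge\beta\dx$. Let $\theta_\pm$ be $1$ if $\bar r>0$ on $V_\pm$, and
$0$ otherwise. On each cube $w-\bar w$ is a polynomial, bounded by $\eps$ at the sample points.
By (P1), on all of $M_4$,
\[
|p-\bar p+\varsigma r^m-\theta_+\bar\varsigma\bar r^{\bar m}|\le C\eps,\qquad
|p-\bar p-\theta_-\bar\varsigma\bar r^{\bar m}|\le C\eps .
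\]
Hence $|\varsigma r^m-(\theta_+-\theta_-)\bar\varsigma\bar r^{\bar m}|\le C\eps$ on $M_4$. By (P2d),
$\sup_{M_4}|r^m|$ is of exact order $\dx^m$. If $\beta_1$ is small, it follows that
$\theta_+\ne\theta_-$ and that $\sup_{M_4}|\bar r^{\bar m}|$ is also of exact order $\dx^m$. So
$\bar r$ vanishes in $M_4$, and (P2d) forces $\bar m=m$ for large $n$.

After one reversal if necessary, $r$ and $\bar r$ are both negative on one of the cubes and both
at least $\beta\dx$ on the other. On the first cube $w-\bar w=p-\bar p$, so (P1) bounds $p-\bar p$
by $C\eps$ on $M_4$ and in the norm $\|\cdot\|_M$. At the sample points of the second cube we then
have $|\varsigma r^m-\bar\varsigma\bar r^m|\le C\eps$. For small $\beta_1$ this gives
$\varsigma=\bar\varsigma$, and then $|r-\bar r|\le C\eps\dx^{1-m}$ at these points. We conclude by
(P1). \qed
\end{proof}

Under Assumption \ref{pw}, we call a node \emph{good} if $|\omega_l|\ge\dx^{3/2}/2$ there for
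every kink. We consider functions $u$ on the nodes and numbers $\eps$ such that
\begin{equation}
\label{good}
|u-v|\le\eps\ \mbox{ at all good nodes},\qquad \dx^{N+1}\le\eps\le Jh=\dx^4/J .
\end{equation}

\begin{proposition}
\label{alternative}
Let Assumption \ref{pw} and \eqref{good} hold, and let $w$ be a fit of $u$ on $M$. Then one of the
following holds.
\begin{enumerate}
\item[(A)] Neither $v$ nor $w$ has a kink in $M_2$, and $\|v-w\|_M\le C\eps$.
\item[(B)] For some $l\in\I$, with $m=m_l$ and after reversing $w$ if necessary, we have
$v=\varphi+\varsigma_l(\omega_l)_+^m$ and $w=p+\varsigma_lr_+^m$ on $M_2$, where
\[
\|\varphi-p\|_M\le C\eps,\qquad\|\omega_l-r\|_M\le C\eps\dx^{1-m},\qquad
\|\omega_l\|_M+\|r\|_M\le C\dx .
\]
\end{enumerate}
If $\Gamma_l$ meets $M$ and $\eps\le\dx^{m_l+1}$, then (B) holds with this $l$.
\end{proposition}
\begin{proof}
On $M_4$ we write $v=\varphi+\bar\varsigma\,\omega_+^{\bar m}$ as follows. If
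$|\omega_l(z_M)|\le\alpha/2$ for some $l$, the last term is the term of index $l$ in \eqref{form}.
Otherwise $\omega=x_1-(x_M)_1-1$, which is negative on $M_4$, and $\bar\varsigma,\bar m$ are
arbitrary. In both cases the derivatives of $\varphi$ and $\omega$ up to order $N+1$ are bounded on
$M_4$, uniformly in $M$. Let $\bar p$ and $\bar r$ be their Taylor polynomials of degree $N$ at
$z_M$. The remainders are $O(\dx^{N+1})$ on $M_4$ and in the norm $\|\cdot\|_M$. For large $R$,
$\bar w=\bar p+\bar\varsigma\bar r_+^{\bar m}$ is a model.

Every sample point where $|\bar r|>\dx^{3/2}$ is good. So the misfit of $\bar w$, and therefore
that of $w=p+\varsigma r_+^m$, is at most $C\eps\le\dx^{3/2}$. It follows that
$|w-\bar w|\le\eps':=C\eps$ at all sample points where $|r|$ and $|\bar r|$ exceed $2\dx^{3/2}$.

Say that $w$ is resolved if $r$ vanishes in $M_3$ and $\eps'\le\beta_1\dx^m$, and similarly for
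$\bar w$. If one of them is resolved, Proposition \ref{rigid} applies. Then $r$ and $\bar r$ both
vanish in $M_4$, so $\omega$ is one of the $\omega_l$, and (B) follows. If $\Gamma_l$ meets $M$,
then $\bar r$ vanishes in $M_3$ by (P2c). If also $\eps\le\dx^{m_l+1}$, then $\bar w$ is resolved.
This proves the last assertion.

Suppose now that neither model is resolved. If $r$ has no zero in $M_3$, then $w$ is a polynomial
of degree at most $N^2$ on $M_3$. If $r$ has one, then $\dx^m\le C\eps\le C\dx^4$. Hence $m\ge4$,
and $r_+^m$ is $O(\dx^m)=O(\eps)$ on $M_3$ and in the norm $\|\cdot\|_M$. The same alternative
holds for $\bar w$. So on $M_3$ the difference $w-\bar w$ is a polynomial plus terms of size
$O(\eps)$. By (P2a) applied twice, $M_3$ contains a cube of side $\beta\dx$ on which
$|r|,|\bar r|\ge\beta\dx$. By (P1) on this cube, $\|w-\bar w\|_M\le C\eps$.

It remains to compare $\bar w$ with $v$. If $\bar r$ has no zero in $M_3$, then by (P2c) $\omega$
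and $\bar r$ keep one common strict sign on $M_2$, and $\|v-\bar w\|_M\le C\dx^{N+1}$. Otherwise
$\bar m\ge4$, and both $\omega_+^{\bar m}$ and $\bar r_+^{\bar m}$ have norm at most
$C\dx^{\bar m}\le C\eps$. So (A) holds. \qed
\end{proof}

The next proposition contains the gain of a factor $1/J$ that drives the iteration.

\begin{proposition}
\label{gain}
Let Assumption \ref{pw} and \eqref{good} hold. Then the correction \eqref{iter} built from fits
of $u$ satisfies Assumption \ref{accurate} with $\eta=C\eps/J$ and $K=C$.
\end{proposition}
\begin{proof}
Let $z\in M$ be a node, and let $w$ be the fit on $M$. We must bound $T_a(v^z-w^z)(z)$. In case
(A) we have $v^z-w^z=v-w$ on $M_2$, and \eqref{TM} gives the bound $C\eps/J^2$.

In case (B), the term $\varphi-p$ also contributes at most $C\eps/J^2$. Write $\omega=\omega_l$,
$\kappa=\kappa_l$, $\nu=\omega-r$ and $\xi=\eps\dx^{1-m}$. On $M_2$ the derivatives of $\omega$ and
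$r$ up to order four are bounded, and
\[
|\omega|+|r|\le C\dx,\qquad|\nabla^k\nu|\le C\xi\dx^{-k}\quad(0\le k\le4).
\]
Along the segments through $z$ we have $|\omega'|\le\kappa+C\sqrt h$. For $m\ge3$ it remains to
bound $T_ae(z)$, where
\[
e=\omega_+^m-r_+^m=m\,\nu\int_0^1(r+s\nu)_+^{m-1}\,ds .
\]
Differentiating this formula gives
\begin{equation}
\label{de}
|\nabla^ke|\le C\eps\dx^{-k}\quad\mbox{on } M_2,\qquad k\le\min(m-1,4).
\end{equation}

\emph{Case $m\ge5$.} By \eqref{de} and \eqref{TM}, $|T_ae(z)|\le C\eps/J^2$.

\emph{Case $m=4$.} We have $e'''=24(\omega_+-r_+)\omega'^3+G$, with
\[
G=24r_+(\omega'^3-r'^3)+36(\omega_+^2\omega'\omega''-r_+^2r'r'')
+4(\omega_+^3\omega'''-r_+^3r''').
\]
The function $G$ is Lipschitz, and almost everywhere
\[
|G'|\le C\big(|\nu|+|\nu'|+\dx|\nu''|+\dx^2|\nu'''|+\dx^3|\nu''''|\big)
\le C\xi/\dx=C\eps\dx^{-4}.
\]
Hence $\mathrm{osc}\,e'''\le C\xi(\kappa^2+h)+C\sqrt h\,\eps\dx^{-4}$. Since
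$\sqrt h\,\xi=\eps/(J\dx)$, estimates \eqref{T3} and \eqref{de} give
\[
|T_ae(z)|\le C\frac\eps J\Big(1+\frac{\kappa^2}{\dx}\Big).
\]
This is the required bound, because $|\omega(z)|\le C\dx$.

\emph{Case $m=3$.} Here $\xi=\eps/\dx^2\le\sqrt h$ by \eqref{good}. Fix a large constant $K$. If
$|\omega(z)|>K\sqrt h$, then $\omega$ and $r$ keep one common sign on $S(z)$. There $e$ equals $0$
or $\omega^3-r^3$, and $\|\omega^3-r^3\|_M\le C\eps$. So \eqref{TM} gives the bound $C\eps/J^2$.

If $|\omega(z)|\le K\sqrt h$, then $|\omega|+|r|\le C\sqrt h$ on $S(z)$. From
\[
e''=6(\omega_+-r_+)\omega'^2+6r_+\nu'(2\omega'-\nu')+3(\omega_+^2-r_+^2)\omega''+3r_+^2\nu''
\]
and $h/\dx^2\le\sqrt h$ we get
\[
|e''|\le C\xi\Big(\omega'^2+\frac{\sqrt h}{\dx}|\omega'|+\frac h{\dx^2}+\sqrt h\Big)
\le C\xi(\kappa^2+\sqrt h).
\]
By \eqref{de}, $|\nabla^2e|\le C\xi$. Since $\sqrt h\,\xi=\eps/J$, estimate \eqref{T2} gives
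\[
|T_ae(z)|\le C\frac\eps J\Big(1+\frac{\kappa^2}{\sqrt h}\Big).
\]

\emph{Case $m=1$.} Here $|\nu|\le C\eps<\sqrt h$. If $|\omega(z)|>\sqrt h$, then $\omega(z)$ and
$r(z)$ have the same strict sign. So $v^z-w^z$ equals $\varphi-p$ or $\varphi-p-\nu$ on $M_2$, and
\eqref{TM} gives the bound $C\eps/J^2$. If $|\omega(z)|\le\sqrt h$, we only use that $v^z$ and $w^z$
have bounded derivatives up to order four on $M_2$. Then \eqref{T4} gives the bound $Ch$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{main}]
(i) For every model, the second and third derivatives of $w^z$ are bounded by $C$ on $M_2$. By
\eqref{T3} the corrections are at most $C\sqrt h$, and we apply \eqref{stab}.

(ii) Put $\eps_j=\max(2^{-j}Jh,\dx^{N+1})$. Since $N\ge4$, we have $\eps_j\le Jh$ as soon as
$n\ge J$. We show by induction that $u^j$ satisfies \eqref{good} with $\eps=\eps_j$.

At a good node $\sqrt h/|\omega_l|\le2\dx^{1/2}$ for every kink. So the last term of
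\eqref{erroreq} is at most $C\dx^{N+2}\le\dx^{N+1}/4$ there. By Proposition \ref{start} and
Theorem \ref{error}, at good nodes,
\[
|u^0-v|\le Ch+\dx^{N+1}/4\le\eps_0,
\]
provided that $J\ge2C$. Suppose that the claim holds for $j$. By Proposition \ref{gain} and
Theorem \ref{error}, at good nodes,
\[
|u^{j+1}-v|\le\frac CJ\,\eps_j+\frac14\dx^{N+1}\le\frac{\eps_j}2\le\eps_{j+1},
\]
provided that $J\ge4C$. These constants depend neither on $j$ nor on $J$, so the claim holds for
$J\ge J_0$.

For $j\ge N\log_2n$ we have $\eps_j=\dx^{N+1}$. Apply Proposition \ref{alternative} with this
value. In case (A) it gives $|v-w_M^j|\le C\dx^{N+1}$ on $M$. In case (B) the same bound follows
from $|(\omega_l)_+^m-r_+^m|\le C\dx^{m-1}|\omega_l-r|$. This proves \eqref{rate}. Since
$m_l\le N$, case (B) holds whenever $\Gamma_l$ meets $M$, and this proves \eqref{surface}. \qed
\end{proof}

\begin{remark}
Within a thin layer around a kink, the nodal values $u^j$ are only shown to be accurate to order
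$\sqrt h$. The fit discards these values and rebuilds the kink from its two sides. This is why
\eqref{rate} is stated for $\tilde v$. When there is no kink every node is good, and $u^j$ itself
satisfies \eqref{rate} at the nodes.
\end{remark}

\section{Cost and some examples}
\label{cost}

\subsection{Cost of the scheme}
We count exact arithmetic operations and comparisons. The models on a mesh are described by a
fixed number of real parameters, ranging over a finite union of boxes. The misfit \eqref{misfit}
is bounded and Lipschitz in these parameters, uniformly in $n$. It is also semialgebraic in the
parameters, the sample values and $\dx^{1/2}$. By the Tarski-Seidenberg theorem, whether a given
box contains a model of misfit at most $s$ is decided by a fixed finite list of polynomial
inequalities. Bisection on $s$, and then on the box, produces a fit in $O(\log n)$ operations.

There are far fewer meshes than nodes, so for large $n$ the runs of \eqref{scheme} dominate the
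cost. Suppose for instance that the data are $\Z^d$-periodic in $x$, that they can be evaluated
at unit cost, and that $A$ is finite. The whole computation then takes $O(h^{-d-1}\log(1/h))$
operations. Under the hypotheses of Theorem \ref{main} (ii), a uniform accuracy $\eps$ costs
\[
O\big(\eps^{-4(d+1)/(N+1)}\log(1/\eps)\big)
\]
operations, against $\eps^{-d-1}$ for a first order scheme with equal steps in time and space. If
Assumption \ref{pw} holds for all large $N$, the exponent can be made arbitrarily small. This is
an asymptotic statement. The constant in the general procedure for the fit is very large, and we
report no numerical experiment.

\subsection{Some examples}
\emph{Uncertain volatility.} Consider $v_t=\min(v_{xx},4v_{xx})$. Let $V$ be the $3\pi$-periodic
function equal to $\sin x$ on $[-\pi,0]$ and to $2\sin(x/2)$ on $[0,2\pi]$. It is of class $C^2$,
and $v=e^{-t}V(x)$ is a solution. The control switches at the zeros of $V$. Near $x=0$ the two
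branches of $V$ differ by $x^3/8+O(x^5)$, and the picture at $2\pi$ is symmetric. So Assumption
\ref{pw} holds for every $N$, with $m=3$. The diffusion crosses the switching set from both sides.

\emph{Competing strategies.} Let $\sigma_a=0$, and let $v_1,v_2\in C_b^{N+1}$ be two solutions of the
equation such that $|D(v_1-v_2)|\ge\alpha$ where $|v_1-v_2|\le\alpha$. Since the Hamiltonian is
convex, $\min(v_1,v_2)=v_1-(v_1-v_2)_+$ is a viscosity solution. It satisfies Assumption \ref{pw}
with one kink, which is in general curved and moving.

\subsection{Cases that are not covered}
Assumption \ref{pw} excludes convex kinks and jumps of the second derivative. Both can occur only
where $\inf_a|\sigma_a^TD\omega|=0$. For a convex kink this follows from the supersolution
inequality, as in Proposition \ref{kink}. For $m=2$, the two limits of $\gamma_a$ on the surface
differ by $\varsigma|\sigma_a^TD\omega|^2$, and both have infimum zero. So these two exclusions are
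void for uniformly parabolic equations.

The assumption also excludes surfaces that meet or end, jumps that vanish somewhere (as in the
second test case of \cite{Warin}), and singularities created at $t=0$ by incompatible initial data.
In all these cases we only prove the convergence stated in Theorem \ref{main} (i).

\section{Appendix}
\subsection{Some results on polynomials}
\textbf{(P1)} \emph{Let $\ell>0$. There are $J_1$ and $C$ such that the following holds for
$J\ge J_1$. If $P$ is a polynomial of degree at most $N^2$, and $|P|\le\eps$ at the sample points of
a cube $V\subset M_4$ of side $\ell\dx$, then $\sup_{M_4}|P|+\|P\|_M\le C\eps$.}

Indeed, every point of $V$ is within $C\dx/J$ of a sample point of $V$. Markov's inequality gives
$\sup_V|P|\le\eps+C(\ell J)^{-1}\sup_V|P|$, so $\sup_V|P|\le2\eps$ for large $J$. The conclusion
follows by scaling and the equivalence of norms on polynomials of bounded degree. We only use
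finitely many values of $\ell$, none of which depends on $J$.

\subsection{Some results on the surface of a model}
\textbf{(P2)} \emph{The polynomial $r$ of a model has the following properties.}
\begin{enumerate}
\item[(a)] \emph{Every cube of side $\ell\dx$ in $M_4$ contains a cube of side $\beta\ell\dx$ on which
$|r|\ge\beta\ell\dx$.}
\item[(b)] \emph{If $r$ vanishes in $M_3$, then $M_4$ contains two cubes of side $\beta\dx$ on which
$r\ge\beta\dx$ and $r\le-\beta\dx$ respectively.}
\item[(c)] \emph{If $r$ has no zero in $M_3$, then $|r|\ge\beta\dx$ on $M_2$.}
\item[(d)] \emph{If $r$ vanishes in $M_4$, then $\beta\dx\le\sup_{M_4}|r|\le C\dx$.}
\end{enumerate}
For large $n$ we have $|\nabla r|\le C$ and, for some $i$, $|\partial_{x_i}r|\ge1/(2R)$ on $M_4$. In
(a), $r$ varies by at least $\ell\dx/(2R)$ along an edge of direction $x_i$. So $|r|\ge\ell\dx/(4R)$
at some vertex, and we take a small cube at this vertex. In (b), we move from a zero by $\pm\dx$ in
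the direction $x_i$. This gives two points of $M_4$ where $r$ has opposite signs and modulus at least
$\dx/(2R)$, and we take small cubes containing them. The same move from a point of $M_2$ where
$|r|<\dx/(2R)$ produces a zero in $M_3$, which proves (c). Finally (d) follows from (a) and the bound
on $\nabla r$.

\end{document}
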